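\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pt}{\partial_t}
\newcommand{\px}{\partial_x}
\newcommand{\ub}{\overline u}
\newcommand{\ut}{\widetilde u}
\newcommand{\gt}{\widetilde\gamma}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the flow gained by closing a junction:\\
a sharp factor two for conservation laws on a cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}
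\maketitle

\begin{abstract}
For a concave conservation law on a line, no control acting at a 1-1 junction
lets more mass through than the entropy solution does. We ask whether this remains
true when the road has a width. We consider densities in $[0,1]$ on a cylinder with
periodic cross-section, a uniformly concave longitudinal flux $f$ vanishing at $0$
and $1$, and any $C^2$ transversal flux $g$. The best factor by which a control can
multiply the total flow, over all data and time horizons, takes only two values.
It is $1$ if $g$ is a linear combination of $1$, $u$ and $f(u)$, and it is $2$
in every other case. The value $2$ is approached with smooth data, by closing the
whole junction once and then reopening it. For a class of transversal fluxes, which
includes every nonzero multiple of $u^2(1-u)^2$, the data can also be taken
monotone along the road.

\medskip
\noindent\textbf{MSC 2020:} 35L65, 35L67, 90B20.
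\end{abstract}

\section{Introduction}

We study a flow maximization problem on a road formed by an incoming and an
outgoing arc, both with cross-section $Y\doteq\R^n/\Z^n$, $n\ge1$. The road is the
cylinder $\Omega\doteq\R\times Y$, with coordinates $(x,y)$, and the arcs meet at
the junction $\{x=0\}$. On each arc the density $u\in[0,1]$ is an entropy
solution of
\begin{equation}\label{cl}
 \pt u+\px f(u)+\dv_y g(u)=0,\qquad u(0,\cdot)=\ub .
\end{equation}
Our standing assumptions are
\begin{equation}\label{hyp}
 f\in C^2([0,1];\R),\quad f(0)=f(1)=0,\quad f''\le-\nu<0,\qquad
 g\in C^2([0,1];\R^n).
\end{equation}
At the junction we impose conservation of mass, but no entropy condition. The
common trace
\[
 \gamma(t,y)\doteq f(u(t,0^-,y))=f(u(t,0^+,y))
\]
is the \emph{inflow control}, and we wish to maximize the total flow
\begin{equation}\label{J}
 J_T(\gamma)\doteq\int_0^T\!\!\int_Y\gamma(t,y)\,dy\,dt .
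\end{equation}
Leaving the junction alone corresponds to the flux $\gt$ of the entropy solution
of \eqref{cl} on all of $\Omega$.

For roads without width, inflow controls were introduced by Ancona, Cesaroni,
Coclite and Garavello \cite{accg18}. In \cite[Theorem 2.1]{accg25} the same authors
prove that, at a 1-1 junction, $\gt$ maximizes the total flow for every initial
datum. They then minimize the variation of the flux among the maximizers, and show
that $\gt$ solves this second problem too when the datum is monotone. The
maximality of $\gt$ can also be read from the Hamilton--Jacobi representation used
by Cardaliaguet and Souganidis \cite{cs}. In crowd models with a capacity drop, by
contrast, an obstruction can speed up an evacuation; see the simulations in
\cite{adrr}. Equation \eqref{cl} has no capacity drop. Equations of this form have
been proposed for highway traffic, with $g$ describing lane changes \cite{hfv}.

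The arguments of \cite{accg25,cs} are one-dimensional, which suggests a question
that we have not found in the literature:
\begin{quote}
\emph{Can one increase the flow by obstructing a junction which has a width, and if
so, by how much?}
\end{quote}
The answer depends on the condition
\begin{equation}\label{D}
 g(u)=a_0+a_1u+a_2f(u)\quad\text{on }[0,1],\qquad
 \text{for some }a_0,a_1,a_2\in\R^n.\tag{D}
\end{equation}
When $g(0)=g(1)=0$, it says that the direction of motion is independent of the
density. Let $Q(f,g)$ be the least constant such that
$J_T(\gamma)\le Q(f,g)\,J_T(\gt)$ for all horizons, all data with values in
$[0,1]$ and all admissible controls. We prove that, under \eqref{hyp},
\begin{equation}\label{dich}
 Q(f,g)=\begin{cases}1&\text{if \eqref{D} holds,}\\
 2&\text{otherwise.}\end{cases}
\end{equation}
In particular, the size of the violation of \eqref{D} plays no role. The controls
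that approach the value $2$ consist of a single red phase across the entire
junction (Theorem \ref{thm:two}). If some component $g_j$ is not affine and
satisfies $g_j'(0)=g_j'(1)=g_j(1)-g_j(0)$, the data can be taken non-decreasing in
$x$ (Theorem \ref{thm:mon}). For these monotone data $\gt$ is not a maximizer, so
it is not even a competitor in the min-max problem of \cite{accg25}.

The mechanism can be described in terms of traffic. When \eqref{D} fails, the back
of a standing jam cannot be steeper than a critical slope, as in the sandpile model
of \cite{aew}. Take a wedge-shaped jam with critical slopes and with its tip
upstream of the junction. A small amount $m$ of empty space arrives from
downstream, and later an equal amount of cars arrives from upstream. Without
control, the empty space crosses the junction and dents the wedge, and the cars
come to rest in the dent. The flow is $m$. With a red light, the empty space is
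held at the junction. The cars find no dent and spread along the sides of the
wedge. At green, the empty space travels to the tip and the cars slide downstream.
Both cross the junction, and the flow is nearly $2m$. This resembles the reason why
a maximal matching in a graph can have half the size of a maximum one. The
construction uses long times and very dilute traffic, and we make no claim on the
gain in realistic regimes.

The upper bound is a one-sided form of the $L^1$ stability estimate for flux
constraints in \cite{cg,ags}. The lower bound uses the non-planar steady shocks
described by Serre \cite{serre}. Its main ingredient is a controllability property:
a steady shock can be brought arbitrarily close to any larger one by a suitable
cloud of cars, initially placed as far upstream as we wish
(Proposition \ref{prop:fill}).

Section \ref{sec:prelim} contains the definitions and the statements. The upper
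bounds are proved in Section \ref{sec:upper}. Section \ref{sec:steady} deals with
steady shocks, and Section \ref{sec:red} with the construction described above.
The controllability property is proved in Appendix \ref{app}.

\section{Preliminaries and main results}\label{sec:prelim}

We write $F\doteq(f,g)$ and $\Lambda\doteq\max|F'|$, and we call $\theta$ the
maximum point of $f$. All densities are measurable with values in $[0,1]$, and
$\|\cdot\|$ is the norm of $L^1(\Omega)$. A weak solution is an \emph{entropy
solution} on an open set if there
\[
 \pt|u-k|+\dv\big[\sgn(u-k)(F(u)-F(k))\big]\le0\qquad\text{for all }k\in[0,1].
\]
This property is local, which will allow us to patch solutions together. Let $S_t$
be the Kru\v{z}kov semigroup on $\Omega$. We use the following known facts; see
\cite{kr,daf} for the first three.
\begin{itemize}
\item[(P1)] $S_t$ preserves order and commutes with translations. If $v-w\in L^1$,
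then $\|S_tv-S_tw\|\le\|v-w\|$ and $\int(S_tv-S_tw)=\int(v-w)$.
\item[(P2)] Two entropy solutions on an open set satisfy there
$\pt|u-v|+\dv[\sgn(u-v)(F(u)-F(v))]\le0$.
\item[(P3)] Let $v,w$ take values in an interval on which $|F'-V|\le\lambda$, for
some vector $V$. If $v=w$ outside a closed set $E$, then $S_tv=S_tw$ at distance
greater than $\lambda t$ from $E+tV$.
\item[(P4)] An entropy solution on $\{x<0\}$, or on $\{x>0\}$, has a strong $L^1$
trace $u^-$, respectively $u^+$, at $x=0$. Indeed, by \cite{panov} the normal
components of the entropy fluxes have strong traces, and
$\sgn(u-\theta)(f(u)-f(\theta))$ is a strictly monotone function of $u$.
\end{itemize}

\subsection{Admissible junction controls}

\begin{definition}\label{def:adm}
Given $T>0$ and $\ub$, we write $\gamma\in\mathcal U_T(\ub)$ if there is
$u\in C([0,T];L^1_{\rm loc}(\Omega;[0,1]))$ which is a weak solution of \eqref{cl}
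on $(0,T)\times\Omega$, is an entropy solution on $\{x\ne0\}$, and satisfies
$\gamma=f(u^-)=f(u^+)$.
\end{definition}

Without the variable $y$, this is the notion of \cite{accg25} restricted to
densities in $[0,1]$. The restriction implies $\gamma\ge0$, so mass cannot be
pumped backwards. We set $\ut(t)\doteq S_t\ub$ and $\gt\doteq f(\ut^\pm)$.

We next define the red light. The function $H\doteq\mathbf 1_{\{x>0\}}$ is a
stationary entropy solution. Denoting maximum and minimum by $\vee$ and $\wedge$,
we set, for $\tau>0$,
\begin{equation}\label{red}
 u^\tau(t)\doteq\begin{cases}
 S_t(\ub\vee H)+S_t(\ub\wedge H)-H,& 0\le t\le\tau,\\
 S_{t-\tau}\,u^\tau(\tau),& t>\tau.\end{cases}
\end{equation}
By (P1), $S_t(\ub\vee H)=1$ on $\{x>0\}$ and $S_t(\ub\wedge H)=0$ on $\{x<0\}$, so
both have zero flux at $x=0$. Up to time $\tau$, the function $u^\tau$ equals the
first of them on $\{x<0\}$ and the second on $\{x>0\}$. Its flux $\gamma^\tau$ is
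therefore an admissible control, which vanishes for $t<\tau$.

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Assume \eqref{hyp}. For every $T>0$, $\ub:\Omega\to[0,1]$ and
$\gamma\in\mathcal U_T(\ub)$,
\begin{equation}\label{gain}
 J_T(\gamma)-J_T(\gt)\le\int_0^T\!\!\int_Y\max\{\gt-\gamma,0\}\,dy\,dt .
\end{equation}
In particular $J_T(\gamma)\le2J_T(\gt)$.
\end{theorem}

\begin{proposition}\label{prop:one}
In the setting of Theorem \ref{thm:upper}, let
$\langle\ub\rangle(x)\doteq\int_Y\ub(x,y)\,dy$. Then
\begin{itemize}
\item[(i)] $J_T(\gamma)\le J_T(\gt)$ if \eqref{D} holds;
\item[(ii)] $J_T(\gamma)\le J_T(\gt)+\frac12\|\ub-\langle\ub\rangle\|$ for every $g$.
\end{itemize}
\end{proposition}

By (ii), nothing can be gained from data independent of $y$, even with controls
that depend on $y$.

Let $\X$ be the set of densities that coincide with $H$ for $|x|$ large, and let
$J_\infty\doteq\lim_{T\to\infty}J_T$.

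\begin{theorem}\label{thm:two}
Assume \eqref{hyp}, and suppose that \eqref{D} fails. For every $\varepsilon>0$
there are a smooth $\ub\in\X$ and $\tau_0>0$ such that $0<J_\infty(\gt)<\infty$ and
\[
 J_\infty(\gamma^\tau)>(2-\varepsilon)\,J_\infty(\gt)
 \qquad\text{for all }\tau\ge\tau_0 .
\]
For each such $\tau$, the same inequality therefore holds for $J_T$ when $T$ is
large enough.
\end{theorem}

\begin{theorem}\label{thm:mon}
Assume \eqref{hyp}, and suppose that some component $g_j$ is not affine and
satisfies
\begin{equation}\label{ends}
 g_j'(0)=g_j'(1)=g_j(1)-g_j(0).
\end{equation}
Then the conclusion of Theorem \ref{thm:two} holds with a datum $\ub$ which is
non-decreasing in $x$.
\end{theorem}

Formula \eqref{dich} follows from Theorem \ref{thm:upper},
Proposition \ref{prop:one}(i) and Theorem \ref{thm:two}. We do not know the best
constant for monotone data when \eqref{ends} is dropped.

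\begin{remark}
A strict gain does not require densities close to $0$ or $1$. Let $p<\theta<q$ with
$f(p)=f(q)$, and suppose that \eqref{D} fails on $[p,q]$. Apply
Theorem \ref{thm:two} to the density $(u-p)/(q-p)$, with flux
$(F(u)-F(p))/(q-p)$. This gives a datum with values in $[p,q]$ and a horizon for
which $\gt$ is not a maximizer. For $f=u(1-u)$ and $g=u^3$, such data thus exist
in every uniform neighbourhood of the constant $\theta$.
\end{remark}

\section{The entropy solution carries at least half of the maximal flow}
\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $u$ be associated with $\gamma$. By (P2), $u=\ut$ for $|x|>\Lambda T$. The
mass balance on each arc gives
\begin{equation}\label{balance}
 J_T(\gamma)-J_T(\gt)=\int_{\{x>0\}}(u-\ut)(T)=-\int_{\{x<0\}}(u-\ut)(T).
\end{equation}
We integrate (P2) on each arc and add the results. With \eqref{balance}, this
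yields
\begin{equation}\label{kato}
 2\big(J_T(\gamma)-J_T(\gt)\big)\le\|u(T)-\ut(T)\|
 \le\int_0^T\!\!\int_Y\big[\sgn(u^+-\ut^+)-\sgn(u^--\ut^-)\big](\gamma-\gt).
\end{equation}
Where $\gamma\le\gt$, the integrand is at most $2(\gt-\gamma)$.

Consider a point where $\gamma>\gt$. Since $\ut$ is an entropy solution across
$x=0$ and $f$ is strictly concave, we have $\ut^-\le\ut^+$. The interval
$\{k:f(k)>\gt\}$ contains $u^-$ and $u^+$, but neither $\ut^-$ nor $\ut^+$. If
$\ut^+$ lies to its left, so does $\ut^-$, and the bracket in \eqref{kato}
vanishes. If $\ut^+$ lies to its right, the first sign is $-1$, and the bracket is
non-positive. This proves \eqref{gain}. The last assertion follows from
$\gamma\ge0$ and $\gt\ge0$.
\end{proof}

For $a_1,a_2\in\R^n$, consider the change of variables
\begin{equation}\label{shear}
 u(t,x,y)\longmapsto u(t,x,y+a_1t+a_2x).
\end{equation}
It replaces $g(u)$ by $g(u)-a_1u-a_2f(u)$, both in the equation and in the entropy
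inequalities. It preserves the junction, the functional $J_T$ and the construction
\eqref{red}.

\begin{proof}[Proof of Proposition \ref{prop:one}]
We recall a classical one-dimensional fact. Let $\pt\rho+\px q=0$, with
$\rho\in[0,1]$ and $0\le q\le f(\rho)$. Let $N$ be a Lipschitz potential:
$\px N=-\rho$, $\pt N=q$, $N(0,0)=0$. For $v\in\R$ we have
$\pt N+v\,\px N\le L(v)\doteq\max_{k\in[0,1]}(f(k)-vk)$ almost everywhere. Hence
\begin{equation}\label{HL}
 N(T,0)\le\inf_{v\in\R}\big\{N(0,-vT)+TL(v)\big\}
 =\int_0^Tf(\widetilde\rho(t,0))\,dt .
\end{equation}
Here $\widetilde\rho$ is the entropy solution with the same datum as $\rho$, and
the equality is the Hopf--Lax formula \cite{daf}.

(i) By \eqref{shear} we may assume $g=0$. For a.e.\ $y$, the slice
$u(\cdot,\cdot,y)$ is then a one-dimensional weak solution, and
$\ut(\cdot,\cdot,y)$ is the entropy solution with the same datum. We apply
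\eqref{HL} to each slice and integrate in $y$.

(ii) We may assume $\ub-\langle\ub\rangle\in L^1$. By Jensen's inequality,
\eqref{HL} applies to $\rho=\langle u\rangle$ and $q=\langle f(u)\rangle$. It gives
$J_T(\gamma)\le J_T(\widehat\gamma)$, where $\widehat\gamma$ is the flux of
$S_t\langle\ub\rangle$ at $x=0$. Since $\ub-\langle\ub\rangle$ has zero integral on
each arc, \eqref{balance} holds for the pair $S_t\langle\ub\rangle$, $\ut$.
Therefore
\[
 2\big(J_T(\widehat\gamma)-J_T(\gt)\big)\le\|S_T\langle\ub\rangle-S_T\ub\|
 \le\|\langle\ub\rangle-\ub\|.\qedhere
\]
\end{proof}

\section{Steady shocks}\label{sec:steady}

From now on \eqref{D} fails for some component $g_j$. It suffices to construct
solutions depending only on $(t,x,y_j)$, so we take $n=1$.

Subtracting a constant and using \eqref{shear}, we may assume $g(0)=g(1)=0$. Since
$f'(0)>0>f'(1)$, the quotient $g/f$ extends continuously to $[0,1]$, and it is not
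constant. A second use of \eqref{shear} centres its range at $0$, and a dilation of
$y$ gives
\begin{equation}\label{norm}
 g(0)=g(1)=0,\qquad \inf_{(0,1)}g/f=-1,\qquad\sup_{(0,1)}g/f=1 .
\end{equation}
In particular $|g|\le f$, $|g'(0)|\le f'(0)$ and $|g'(1)|\le|f'(1)|$. Finally, a
common dilation of $(t,x,y)$ lets us choose the length of the circle $Y$ freely.
These dilations multiply all total flows by the same constant.

For $\psi:Y\to\R$ we write $\chi_\psi\doteq\mathbf 1_{\{x>\psi(y)\}}$. We call
$\chi_\psi$ a \emph{steady shock} if $\psi$ is $1$-Lipschitz. For $w\in\X$ and
$\xi\in\R$ we set
\[
 M_\xi(w)\doteq\int_{\{x<\xi\}}w .
\]
Part (i) of the next lemma is the description given in \cite[Section 2]{serre}.
Part (ii) is a periodic counterpart of \cite[Theorem 1.1]{serre}. That theorem
requires a non-degenerate flux and a non-characteristic shock, so we give a direct
proof.

\begin{lemma}\label{lem:steady}
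\begin{itemize}
\item[(i)] A function $W\in\X$ with values in $\{0,1\}$ is a stationary entropy
solution if and only if it is a steady shock.
\item[(ii)] For $w\in\X$, there is a steady shock $S_\infty w$ such that
$\|S_tw-S_\infty w\|\to0$ as $t\to\infty$.
\item[(iii)] For $w\in\X$ and $\xi\in\R$, the map $t\mapsto M_\xi(S_tw)$ is
non-increasing.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $F(W)=0$, the entropy inequalities reduce to $F(k)\cdot\nabla W\ge0$ for
$0<k<1$. By \eqref{norm}, this means $(\px\pm\partial_y)W\ge0$. Equivalently, up to
a null set, $\{W=1\}$ is stable under translations by the cone $\{|y|\le x\}$, that
is, it is the epigraph of a $1$-Lipschitz function.

(ii) For some constant $R$ we have $\chi_R\le w\le\chi_{-R}$, and by (i) the same
bounds hold for $S_tw$. By (P1), the $L^1$ modulus of continuity of $S_tw$ under
translations does not increase. Hence $\{S_tw-H\}_{t\ge0}$ is relatively compact in
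$L^1$. Moreover
\[
 \frac{d}{dt}\int_\Omega x\,(S_tw-H)=\int_\Omega f(S_tw)\ge0 ,
\]
and the integral on the left is bounded. Thus $f(S_tw)$ is integrable on
$(0,\infty)\times\Omega$, and so is $g(S_tw)$. By the equation, $S_tw$ has a limit
$W$ in distributions, and by compactness $\|S_tw-W\|\to0$. It follows that
$S_tW=W$ and $f(W)=0$, so (i) applies.

(iii) This follows from the mass balance on $\{x<\xi\}$, because $f\ge0$.
\end{proof}

The map $S_\infty$ inherits the properties (P1). The next result, proved in
Appendix \ref{app}, allows us to pass approximately from a steady shock to any
larger or smaller one. The assertions on $c_1,c_2$ are needed only for
Theorem \ref{thm:mon}.

\begin{proposition}\label{prop:fill}
Let $W\le W'$ be steady shocks, let $0<\sigma<1$, and let $R$ be such that
$W=W'=H$ for $|x|>R$. There are continuous functions $r_1,r_2:\Omega\to[0,1]$, with
compact support in $\{x<-R\}$ and in $\{x>R\}$ respectively, such that
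\[
 \|S_\infty(W+r_1)-W'\|\le\sigma,\qquad \|S_\infty(W'-r_2)-W\|\le\sigma .
\]
In addition, there are functions $c_1,c_2\ge0$ of $x$ alone, vanishing near
$-\infty$ and near $+\infty$ respectively, with the following properties:
\begin{itemize}
\item[(a)] $r_1+c_1$ is non-decreasing in the direction $F'(0)$, and $r_2+c_2$ is
non-increasing in the direction $-F'(1)$;
\item[(b)] $r_i+c_i\le\sigma$, \ $\int_{-\infty}^0c_1\,dx\le\sigma$, \ and
$\int_0^\infty c_2\,dx\le\sigma$.
\end{itemize}
\end{proposition}

Finally, a small void inside a jam moves almost along a straight line. A similar
use of decay to confine a perturbation appears in \cite[Section 4]{serre}.

\begin{lemma}\label{lem:void}
There is $C_0=C_0(F)$ with the following property. If $h:\Omega\to[0,1]$ is
supported in the closed ball of centre $z_0$ and radius $\rho$, then $1-S_t(1-h)$
is supported in the closed ball of centre $z_0+tF'(1)$ and radius
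$\rho+C_0\sqrt{\rho t}$.
\end{lemma}

\begin{proof}
Let $z_0=(x_0,y_0)$. By comparison,
\[
 0\le1-S_t(1-h)\le\omega(t,x)\doteq1-S_t\big(1-\mathbf 1_{\{|x-x_0|\le\rho\}}\big).
\]
The function $\omega\ge0$ solves a one-dimensional conservation law with uniformly
convex flux. It satisfies $\int\omega\,dx=2\rho$ and Ole\u{\i}nik's inequality
$\px\omega\le1/(\nu t)$. Hence $\omega\le2\sqrt{\rho/(\nu t)}$. Therefore
$S_t(1-h)$ and the constant $1$ take values in an interval on which
\[
 |F'-F'(1)|\le\lambda(t)\doteq\max|F''|\cdot\min\big\{1,2\sqrt{\rho/(\nu t)}\big\}.
\]
We apply (P3) on the steps of a partition of $[0,t]$ and let the mesh tend to zero.
This gives the radius $\rho+\int_0^t\lambda\le\rho+C_0\sqrt{\rho t}$.
\end{proof}

\section{A red phase can almost double the flow}\label{sec:red}

We prove Theorems \ref{thm:two} and \ref{thm:mon} under the normalization
\eqref{norm}. For $\ub\in\X$, the mass balance on the incoming arc gives
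\begin{equation}\label{Jinf}
 J_\infty(\gt)=M_0(\ub)-M_0(S_\infty\ub),\qquad
 J_\infty(\gamma^\tau)=M_0(\ub)-M_0\big(S_\infty u^\tau(\tau)\big).
\end{equation}
The map $\ub\mapsto u^\tau(\tau)$ is an $L^1$ contraction, by (P1) applied to each
arc. Hence both quantities in \eqref{Jinf} are $2$-Lipschitz functions of $\ub$ in
the $L^1$ distance, uniformly in $\tau$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix $0<\delta<1/20$. Let $Y$ be the interval $[-1/\delta,1/\delta]$ with its
endpoints identified, and set
\[
 \psi_0(y)\doteq|y|-1,\qquad U\doteq\chi_{\psi_0},\qquad
 K\doteq\{x>\psi_0(y)\},\qquad\xi\doteq-1+2\delta .
\]
The steady shock $U$ is a jam occupying the wedge $K$, whose tip is $(-1,0)$.

\step{Step 1. A void that travels to the tip.}
Let $\beta\doteq g'(1)/f'(1)\in[-1,1]$, and set
\[
 y_0\doteq\beta(1-\delta),\qquad z_0\doteq(0,y_0),\qquad
 t_1\doteq(1-\delta)/|f'(1)| .
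\]
The segment $z_0+tF'(1)$, $0\le t\le t_1$, ends at $(-1+\delta,0)$. Along it
$x-\psi_0(y)\ge\delta$, so its distance from $\partial K$ exceeds $\delta/2$.
Choose $\rho>0$ with $\rho+C_0\sqrt{\rho t_1}\le\delta/2$, and define
\[
 h\doteq\mathbf 1_{\{0<x<\rho-|y-y_0|\}},\qquad
 m\doteq\int h=\rho^2\le\delta^2/4,\qquad v(t)\doteq1-S_t(1-h).
\]
By Lemma \ref{lem:void}, the supports of $v(t)$, $0\le t\le t_1$, lie in a compact
subset of $K$. Moreover $v(t_1)$ has mass $m$ and is supported in $\{x<\xi\}$.

If $w\in\X$ and $w\ge U$, then $S_tw=1$ on $K$. Thus, for $t\le t_1$, the function
$S_tw-v(t)$ coincides locally with $S_tw$ or with $S_t(1-h)$. By uniqueness it
equals $S_t(w-h)$. Using Lemma \ref{lem:steady}(iii) twice, we obtain
\begin{equation}\label{tip}
 M_\xi\big(S_\infty(w-h)\big)\le M_\xi(S_{t_1}w)-m\le M_\xi(w)-m
 \qquad\text{for all }w\in\X,\ w\ge U .
\end{equation}

\step{Step 2. The initial datum.}
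Put $\sigma\doteq\delta^3m$. The functions $U\wedge H$ and $(U\wedge H)-h$ are
steady shocks, with profiles $\max\{\psi_0,0\}$ and
$\max\{\psi_0,0,\rho-|y-y_0|\}$. Proposition \ref{prop:fill} gives $r_2$, supported
in $\{x>1/\delta\}\subset K$, such that
\begin{equation}\label{r2}
 \big\|S_\infty\big((U\wedge H)-r_2\big)-\big((U\wedge H)-h\big)\big\|\le\sigma .
\end{equation}
Let $W\doteq S_\infty(U-r_2)\le U$, and choose $t_2$ with
$\|S_{t_2}(U-r_2)-W\|\le\sigma$. We apply Proposition \ref{prop:fill} again, to the
pair $W\le U$ and with $R>1+\Lambda t_2$. It gives $r_1$, supported in $\{x<-R\}$,
such that
\begin{equation}\label{r1}
 \|S_\infty(W+r_1)-U\|\le\sigma .
\end{equation}
We define
\[
 \ub\doteq U+r_1-r_2\in\X,\qquad\mu\doteq\int r_1 .
\]
Conservation of mass in \eqref{r2} and \eqref{r1} gives $|\int r_2-m|\le\sigma$
and $|\mu-\int r_2|\le\sigma$. Consequently
\begin{equation}\label{mu}
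 |\mu-m|\le2\sigma,\qquad 0<\mu<2m\le\delta^2/2,\qquad M_0(\ub)=M_0(U)+\mu .
\end{equation}

\step{Step 3. The flow of the entropy solution.}
For $t\le t_2$, the function $S_tr_1$ vanishes for $x>-R+\Lambda t_2$, by (P3). The
functions $S_t(U-r_2)$ and $W$ lie below $U$, so they vanish for $x<-1$. Since
$-R+\Lambda t_2<-1$, patching gives
\[
 S_{t_2}\ub=S_{t_2}(U-r_2)+S_{t_2}r_1,\qquad S_{t_2}(W+r_1)=W+S_{t_2}r_1 .
\]
These two functions are at distance at most $\sigma$. By (P1) and \eqref{r1},
$\|S_\infty\ub-U\|\le2\sigma$. Then \eqref{Jinf} and \eqref{mu} give
\begin{equation}\label{free}
 |J_\infty(\gt)-m|\le4\sigma\le\delta m .
\end{equation}

\step{Step 4. Mass added to the wedge does not stay near the tip.}
We claim that, for every steady shock $Z$,
\begin{align}
 Z\ge U\vee H,\quad\int\big(Z-(U\vee H)\big)=\mu
 &\quad\Longrightarrow\quad M_\xi(Z)\le M_\xi(U)+3\delta\mu,\label{slide1}\\
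 Z\ge U,\quad\int(Z-U)=\mu
 &\quad\Longrightarrow\quad M_0(Z)\le M_0(U)+2\delta\mu.\label{slide2}
\end{align}
Write $Z=\chi_\psi$. Let $(\psi_*,\ell)=(\min\{\psi_0,0\},1)$ in the first case,
and $(\psi_*,\ell)=(\psi_0,1/\delta)$ in the second. The function
$d\doteq\psi_*-\psi$ is non-negative and $2$-Lipschitz, with integral
$\mu<\delta^2/2$. Hence $d<\delta$ everywhere.

On $[-\ell,\ell]$ we have $\psi_*=|y|-1$, while $\psi$ is $1$-Lipschitz. Thus $d$
is non-increasing on $[-\ell,0]$ and non-decreasing on $[0,\ell]$, which implies
\[
 \int_{-s}^sd\,dy\le\frac{s}{\ell}\,\mu\qquad\text{for }0<s\le\ell .
\]
The added mass occupies $\{\psi<x<\psi_*\}$, where $x>\psi_*-\delta$. In the first
case, its part with $x<\xi$ therefore lies in $\{|y|<3\delta\}$. In the second, its
part with $x<0$ lies in $\{|y|<2\}$. The claim follows.

\step{Step 5. The red phase.}
We have $\ub\vee H=(U\vee H)+r_1$ and $\ub\wedge H=(U\wedge H)-r_2$. Since
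$U\vee H$ is a steady shock, the function
\[
 e_\tau\doteq S_\tau(\ub\vee H)-(U\vee H)
\]
is non-negative, has mass $\mu$, and vanishes where $U\vee H=1$. In particular
$w_\tau\doteq U+e_\tau$ belongs to $\X$, and it equals $S_\tau(\ub\vee H)$ on
$\{x<0\}$. By \eqref{red},
\[
 u^\tau(\tau)=w_\tau+S_\tau\big((U\wedge H)-r_2\big)-(U\wedge H).
\]
We now use \eqref{r2}, and \eqref{slide1} with $Z=S_\infty(\ub\vee H)$. They yield
$\tau_0$ such that, for all $\tau\ge\tau_0$,
\begin{equation}\label{endred}
 \|u^\tau(\tau)-(w_\tau-h)\|\le2\sigma,\qquad M_\xi(w_\tau)\le M_\xi(U)+4\delta\mu .
\end{equation}

\step{Step 6. The green phase.}
Let $\tau\ge\tau_0$ and $Z_\tau\doteq S_\infty(w_\tau-h)$. By \eqref{tip} and
\eqref{endred},
\[
 \int_{\{x<\xi\}}(Z_\tau-U)\le4\delta\mu-m .
\]
Moreover $Z_\tau\le S_\infty w_\tau$ and $U\le S_\infty w_\tau$. Applying
\eqref{slide2} to $S_\infty w_\tau$, we find
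\[
 \int_{\{\xi<x<0\}}(Z_\tau-U)\le\int_{\{x<0\}}(S_\infty w_\tau-U)\le2\delta\mu .
\]
Thus $M_0(Z_\tau)\le M_0(U)-m+6\delta\mu$. By \eqref{endred},
$\|S_\infty u^\tau(\tau)-Z_\tau\|\le2\sigma$. Then \eqref{Jinf} and \eqref{mu} give
\begin{equation}\label{ctrl}
 J_\infty(\gamma^\tau)\ge\mu+m-6\delta\mu-2\sigma\ge(2-13\delta)\,m .
\end{equation}

\step{Step 7. Conclusion.}
A sufficiently fine mollification of $\ub$ belongs to $\X$, and changes each of the
flows \eqref{Jinf} by at most $\delta m$, uniformly in $\tau$. Since $\delta$ is
arbitrary, \eqref{free} and \eqref{ctrl} prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mon}]
If $g_j=a_0+a_1u+a_2f$, then \eqref{ends} gives $a_2f'(0)=0$, so $g_j$ is affine.
Hence \eqref{D} fails for $g_j$, and the previous construction applies to this
component.

After the first normalization $g(0)=g(1)=0$, which does not affect the initial
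datum, \eqref{ends} says that $F'(0)$ and $-F'(1)$ point along the positive
$x$-axis. The remaining normalizations are linear changes of coordinates. Thus,
under \eqref{norm}, both vectors are positive multiples of $e\doteq(1,\beta)$, and
we must find a datum that is non-decreasing in the direction $e$.

Let $c_1,c_2$ be the functions that Proposition \ref{prop:fill} associates with the
$r_1,r_2$ of Step 2, and set
\[
 \ub_*\doteq(1-U)(r_1+c_1)+U(1-r_2-c_2)\in\X .
\]
Since $|\beta|\le1$, the function $U$ is non-decreasing in the direction $e$. So
are $r_1+c_1\le\frac12$ and $1-r_2-c_2\ge\frac12$, and therefore so is $\ub_*$.
Since $-1\le\psi_0\le1/\delta$,
\[
 \|\ub_*-\ub\|=\int(1-U)c_1+\int Uc_2
 \le\frac2\delta\Big(\sigma+\frac\sigma\delta\Big)+\frac2\delta\,2\sigma
 \le8\delta m .
\]
Replacing $\ub$ with a fine mollification of $\ub_*$ thus changes the flows
\eqref{Jinf} by at most $17\delta m$. Mollification preserves monotonicity, and we
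conclude again by \eqref{free} and \eqref{ctrl}.
\end{proof}

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:fill}]
The substitution $u(t,x,y)\mapsto1-u(t,-x,-y)$ replaces $F(k)$ by $F(1-k)$ and
preserves \eqref{hyp} and \eqref{norm}. It exchanges the assertions on $(r_1,c_1)$
and on $(r_2,c_2)$, so we only construct $r=r_1$ and $c=c_1$.

Write $W=\chi_{\psi_1}$ and $W'=\chi_{\psi_2}$, with $-R\le\psi_2\le\psi_1\le R$.
Mollifying both profiles and multiplying them by $1-\eta$, with $\eta>0$ small,
preserves these inequalities and changes $W,W'$ arbitrarily little in $L^1$. Since
$S_\infty$ is a contraction, it suffices to obtain $S_\infty(W+r)=W'$, together
with (a) and (b), when the $\psi_i$ are smooth and $|\psi_i'|\le1-\eta$.

We shall prescribe a slowly moving front and trace characteristics backwards from
it. We regard all functions as periodic in $y\in\R$. We write
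$V=(V_1,V_2)\doteq F'(0)$, so that $V_1>0$ and $|V_2|\le V_1$. Constants $C$ do not
depend on the small parameter $\kappa>0$ below.

\step{Step 1. The front.}
Fix a smooth non-decreasing $\zeta:\R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and
to $1$ on $[1,\infty)$. Fix $t_*>\max\{1,4R/V_1\}$, and let
$t^*\doteq t_*\exp(1/\kappa)$. Set
\[
 \alpha(t)\doteq\zeta\big(\kappa\log(t/t_*)\big),\qquad
 \varphi(t,y)\doteq\psi_1(y)-\alpha(t)\big(\psi_1(y)-\psi_2(y)\big),
\]
with $\alpha(t)=0$ for $t\le0$. Then $|\varphi|\le R$, $|\varphi_y|\le1-\eta$,
$|\varphi_{yy}|\le C$ and $\varphi_t\le0$. The derivative $\varphi_t$ vanishes for
$t\notin[t_*,t^*]$. On this interval
$\alpha''=(\kappa^2\zeta''-\kappa\zeta')/t^2$, and hence
\begin{equation}\label{phi}
 |\varphi_t|+|\varphi_{ty}|\le\frac{C\kappa}{t},\qquad
 -\frac{C\kappa}{t^2}\le-\varphi_{tt}\le\frac{C\kappa^2}{t^2}.
\end{equation}

\step{Step 2. The state upstream of the front.}
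For $0\le k<1$ and $|p|\le1-\eta$, let
\[
 G(k,p)\doteq\frac{f(k)-p\,g(k)}{1-k}\ \ge\ \eta\,\frac{f(k)}{1-k}.
\]
The last expression increases with $k$, by concavity. We have $G(0,p)=0$ and
$G_k(0,p)\ge\eta V_1$. Choose $k_0\in(0,1)$ such that $G_k\ge\eta V_1/2$ and
$f'\ge V_1/2$ for $k\in[0,k_0]$. For $\kappa$ small,
$-\varphi_t<\eta f(k_0)/(1-k_0)$. There is then a unique $b(t,y)\in[0,k_0)$ such
that
\begin{equation}\label{RH}
 G(b,\varphi_y)=-\varphi_t,\qquad
 G(k,\varphi_y)\ge-\varphi_t\quad\text{for all }k\in[b,1).
\end{equation}
The normal flux across the surface $x=\varphi(t,y)$ is
$E(k)=-\varphi_tk+f(k)-\varphi_yg(k)$. Thus \eqref{RH} says that $E(b)=E(1)$ and
that $E\ge E(1)$ on $[b,1]$. These are the Rankine--Hugoniot and Ole\u{\i}nik
conditions for a jump from $b$ to $1$.

The function $b$ is $C^1$ and vanishes for $t\notin[t_*,t^*]$. We differentiate the
equation in \eqref{RH}, and use \eqref{phi} and $|G_p(b,p)|\le Cb$. This gives, on
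$[t_*,t^*]$,
\begin{equation}\label{b}
 b+|b_y|\le\frac{C\kappa}{t},\qquad
 -\frac{C\kappa}{t^2}\le b_t\le\frac{C\kappa^2}{t^2}.
\end{equation}

\step{Step 3. Backward characteristics do not cross.}
For $t\ge0$, define $\Phi_t:\R^2\to\R^2$ by
\begin{equation}\label{Phi}
 \Phi_t(s,y)\doteq\big(\varphi(s,y),y\big)-(s-t)V
 -\max\{s-t,0\}\,\big(F'(b(s,y))-V\big).
\end{equation}
For $s\ge t$, this is the position at time $t$ of the characteristic that carries
the value $b(s,y)$ and reaches the front at time $s$. By \eqref{b}, the last term
of \eqref{Phi} has Lipschitz constant at most $C\kappa$ in $(s,y)$, uniformly in
$t\ge0$. This is the reason for the logarithmic time scale.

Let $(\Delta_1,\Delta_2)$ be the increment of the first two terms of \eqref{Phi}
that corresponds to an increment $(\Delta s,\Delta y)$ with $\Delta s\ge0$. Since
$\varphi$ is non-increasing in time,
\[
 \Delta_1\le(1-\eta)|\Delta y|-V_1\Delta s,\qquad
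 |\Delta y|\le|\Delta_2|+V_1\Delta s .
\]
Hence $\eta V_1\Delta s\le|\Delta_1|+|\Delta_2|$, and
$|(\Delta s,\Delta y)|\le C|(\Delta_1,\Delta_2)|$. For $\kappa$ small, $\Phi_t$ is
therefore bi-Lipschitz, uniformly in $t$. Its range is closed, and it is open by
invariance of domain. So $\Phi_t$ is a homeomorphism of $\R^2$, which commutes with
the period translation in $y$.

It maps the line $\{s=t\}$ onto the front $\{x=\varphi(t,y)\}$. Its first component
tends to $-\infty$ as $s\to+\infty$. Hence it maps $\{s>t\}$ onto
$\{x<\varphi(t,y)\}$.

\step{Step 4. The solution.}
Define $u(t,\cdot)\doteq b\circ\Phi_t^{-1}$ on $\{x<\varphi(t,y)\}$, and
$u\doteq1$ on $\{x>\varphi(t,y)\}$. Since $\Phi_t$ is Lipschitz in $t$, the
function $u$ is Lipschitz in the first region. There it is constant along lines
with velocity $F'(u)$, so it is an entropy solution. Its trace on the front is $b$.
By Step 2, $u$ is an entropy solution on $(0,\infty)\times\Omega$.

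For $t\ge t^*$ we have $u(t)=W'$. At time $0$ we have $u(0)=W+r$, where
$r\doteq b\circ\Phi_0^{-1}$. A point of the support of $r$ has the form
$\Phi_0(s,y)$ with $t_*\le s\le t^*$. Its first coordinate
$x=\varphi(s,y)-sf'(b)$ satisfies
\begin{equation}\label{supp}
 R<V_1s/4\le-x\le2V_1s .
\end{equation}
Thus $r$ has compact support in $\{x<-R\}$, and $S_\infty(W+r)=W'$.

\step{Step 5. The correction $c$.}
For $t_*\le s\le t^*$, the estimates \eqref{phi} and \eqref{b} give
\[
 \partial_s\Phi_0=(\varphi_t,0)-F'(b)-sF''(b)\,b_t=-V+O(\kappa/s),\qquad
 |\nabla r|\circ\Phi_0\le C\kappa/s .
\]
Differentiating $r\circ\Phi_0=b$ with respect to $s$, we obtain
$V\cdot\nabla r=-b_t+O(\kappa^2/s^2)\ge-C\kappa^2/s^2$. By \eqref{supp}, there is
$C_1$ independent of $\kappa$ such that, on all of $\Omega$,
\[
 V\cdot\nabla r\ge-C_1V_1\kappa^2\,\frac{\mathbf 1_I(x)}{x^2},\qquad
 I\doteq[-2V_1t^*,-V_1t_*/4].
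\]
Set $c(x)\doteq C_1\kappa^2\int_{I\cap(-\infty,x)}z^{-2}\,dz$. Then $c$ vanishes
near $-\infty$, and $V\cdot\nabla(r+c)\ge0$. Moreover $r+c\le C\kappa$, and
\[
 \int_{-\infty}^0c\,dx=C_1\kappa^2\int_I\frac{dz}{|z|}
 =C_1\kappa^2\Big(\frac1\kappa+\log8\Big).
\]
For $\kappa$ small enough, (a) and (b) follow.
\end{proof}

\end{document}
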